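# Recursive estimation of the whole copula with polylogarithmically many stored observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs rank-based recursive estimators of a copula from i.i.d. data with continuous marginals in a fixed dimension $d$. They hold $k$ past values per coordinate and write counts to an archive. For every copula, $k\gg(\log n)^{3d}$ suffices to reproduce the empirical copula uniformly up to $o(n^{-1/2})$. Under a bound on the copula density, $k\gg(\log n)^3$ suffices. This threshold is exact: for any $s\ge d$, a comparison-based recursion can obey the functional central limit theorem of the empirical copula at all $s$ times continuously differentiable copulas if and only if $k/(\log n)^3\to\infty$.

*Keywords:* Copula; Empirical process; Lower bound; Ranks; Recursive methods

## 1. Introduction

Much of nonparametric inference on dependence rests on the empirical copula. Let $\mathbf X_1,\mathbf X_2,\dots$ be i.i.d. vectors in $\mathbb R^d$, $d\ge2$, with continuous marginals and copula $C$. If $F_n$ is the empirical distribution function and $Q_{n,j}$ is the $j$th marginal empirical quantile function, the empirical copula (Deheuvels, 1979) is $\widehat C_n(\mathbf u)=F_n(Q_{n,1}(u_1),\dots,Q_{n,d}(u_d))$. It depends on the data only through ranks. Moreover, under a mild smoothness condition, $n^{1/2}(\widehat C_n-C)$ converges as a process on $[0,1]^d$ (Segers, 2012), which is what confidence bands and goodness-of-fit tests require. Its drawback for sequentially collected data is that the entire sample must be kept.

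Camirand Lemyre and Decrouez (2021) obtained a recursive estimator of $C(\mathbf u)$ by replacing the empirical quantiles with Robbins–Monro iterates. That estimator is not a rank statistic, its limit theory covers finitely many interior points and needs smooth marginals, and its asymptotic variance exceeds that of $\widehat C_n(\mathbf u)$. Stream summaries such as those of Suri et al. (2006) and Gregory (2019) do approximate $\widehat C_n$ uniformly within $\varepsilon$. However, they hold at least of order $1/\varepsilon$ data values, hence more than $n^{1/2}$ when the error must be statistically negligible.

We ask how many past observations a rank-based recursion must hold in order to lose nothing, to first order, on the whole cube. We show that a power of $\log n$ is enough for every copula. For smooth copulas, the number must grow faster than $(\log n)^3$ and any such growth suffices, in every fixed dimension. The restriction concerns stored observations. Counts may be archived, as they must be to describe a function to this accuracy.

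Measuring storage by the number of items held by a comparison-based algorithm goes back to Munro and Paterson (1980); see also Cormode and Veselý (2020). Guha and McGregor (2009) and McGregor and Valiant (2012) showed that very few items suffice for a single quantile of a randomly ordered stream. The closest methods to ours are those of Lebeda and Tětek (2024), who test a known univariate distribution in polylogarithmic space, and Dai et al. (2026), who learn a univariate distribution from interval queries. We borrow their observation that a dyadic interval of small probability needs to be watched only briefly. In those works the endpoints are known numbers. Here they are observations of unknown position, which cannot be recovered once discarded. Our construction also uses the binary indexing of Fenwick (1994) and the rank conversion behind wavelet trees (Chazelle, 1988; Grossi et al., 2003).

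## 2. Definition of the recursive estimators

A *$k$-marker recursion* holds, for each coordinate $j$, a list of at most $k$ past values of that coordinate, called markers. When $\mathbf X_t$ arrives, $X_{t,j}$ is compared with the markers in list $j$. The new list is chosen among the old markers and $X_{t,j}$, using all comparison outcomes so far and possibly an independent random seed. A *$k$-marker estimator* is any measurable function of the outcomes and the seed.

Such an estimator is a rank statistic. We therefore describe everything in terms of vectors $\mathbf U_t$ with uniform marginals, distribution function $C$ and law $\mu$. The endpoints $0$ and $1$ stand for $\mp\infty$. Put $L=\lceil A\log n\rceil$ and $r=\lfloor k/(A'L)\rfloor$, where $A$ and $A'$ are large constants depending only on $d$. We define two estimators with a common structure.

**Anchors.** Set $e^*=0$ for the first estimator and $e^*=\lceil\log_2(rL^{3d})\rceil$ for the second. At stage $e=0,\dots,e^*$, put $r_e=\lceil r/(1+e)^2\rceil$ and read $2^er_eL$ new observations, holding the $r_eL$ smallest and the $r_eL$ largest values of each coordinate. Keep permanently every $L$th of them, counted from each end. These *anchors* divide the cube into $O(r)$ *slabs* in each direction, whose intersections we call *cells*.

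All later observations are counted by cell. This gives their empirical distribution function $\bar F$ and its marginals $\bar F_j$ at the anchors. Given $\mathbf u$, let $\xi_j$ be the largest anchor, or $0$, with $\bar F_j(\xi_j)\le u_j$, and let $\xi_j^+$ be the next anchor, or $1$. Define

$$\widetilde C_n(\mathbf u)=\bar F(\boldsymbol\xi)+\widehat D_{\boldsymbol\xi}(\mathbf a),\qquad a_j=u_j-\bar F_j(\xi_j),\tag{2.1}$$

where $\widehat D_{\boldsymbol\xi}$ estimates the increment

$$D_{\boldsymbol\xi}(\mathbf a)=C(\mathbf x)-C(\boldsymbol\xi),\qquad x_j=\min(\xi_j+a_j,\xi_j^+).$$

The increments are estimated from a stretch of at most $n/4$ observations following the choice of anchors. These are grouped in *ticks* of three consecutive observations. The basic operation is the following.

**Sweeps.** Let $R$ be a box delimited by stored markers, with $\mu(R)\le w$, and put $\nu=\mu(\cdot\cap R)$. Fix a coordinate $j$ and an integer $T$ with $wT\ge L$. Let $M=2^h$ be the least power of two with $M-1\ge10wT$, so that $M\le22wT$. A sweep has $M$ rounds of $T$ ticks and starts from $\zeta_0=0$. In round $p$, consider the first observation of each tick. Among those that fall in $R$, let $\zeta_p$ be the smallest $j$th coordinate exceeding $\zeta_{p-1}$. If there is none, set $\zeta_p=1$.

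For $1\le p<M$, let $2^{\ell(p)}$ be the largest power of two dividing $p$. Put $p^-=p-2^{\ell(p)}$ and $I_p=(\zeta_{p^-},\zeta_p]$. Write $p\preceq i$ if $p$ is a nonzero term of the sequence $i,i^-,(i^-)^-,\dots$ The intervals $I_p$, $p\preceq i$, partition $(0,\zeta_i]$. During round $i+1$ we hold only their endpoints and the running minimum, that is, $O(h)$ markers.

Each $I_p$ is watched during a *window* $W_p$ of $|W_p|=2^{\ell(p)}T$ ticks that starts right after round $p$. There are two schedules.

- In the *overlapping* schedule, $W_p$ consists of the next $2^{\ell(p)}$ rounds. These are exactly the rounds $i+1$ with $p\preceq i$, so both endpoints of $I_p$ are available. The sweep lasts $MT$ ticks.
- In the *serial* schedule, the rounds are suspended during $W_p$. The sweep lasts $MT(1+h/2)$ ticks.

The first estimator nests sweeps inside the boxes found by other sweeps (Appendix A, Steps III and IV). The second lets many boxes share the same markers (Appendix B, Step II).

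## 3. Asymptotic equivalence and the storage threshold

Write $\|\cdot\|$ for the supremum norm on $[0,1]^d$ and $\bar u=\min(u,1-u)$. We use the conditions below.

$(\mathcal S)$ For each $j$, the derivative $\partial C/\partial u_j$ exists and is continuous on $\{\mathbf u\in[0,1]^d:0<u_j<1\}$.

$(\mathcal D)$ For some $K\ge1$ and every $S\subset\{1,\dots,d\}$ with $|S|\ge2$, the vector $(U_j)_{j\in S}$ has a density bounded by $K\min_{j\in S}\bar u_j\big/\prod_{j\in S}\bar u_j$.

Under $(\mathcal S)$, $n^{1/2}(\widehat C_n-C)$ converges weakly in $\ell^\infty([0,1]^d)$ to a centered Gaussian process $\mathbb G_C$ with continuous paths (Segers, 2012, Proposition 3.1). Condition $(\mathcal D)$ holds for copulas with bounded density, for nonsingular Gaussian and Student copulas, and for Clayton copulas with positive parameter; see Appendix B. The first result needs neither condition.

**Theorem 1.** *There is $c=c(d)$ such that, for all large $n$ and $c\log n\le k\le n^{1/2}$, the first estimator is a $k$-marker estimator and satisfies, for every copula $C$,*

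$$\mathbf P\left\{\|\widetilde C_n-\widehat C_n\|>c\,\frac{(\log n)^{3d/2}}{\sqrt{nk}}\right\}\le n^{-2}.$$

*Each observation requires $O(\log k)$ comparisons and $O(1)$ counter increments. The recursion maintains $O(k^{d+1})$ counters and archives $O(k^{d+1}n^{1/2})$ counts, which are read only to evaluate $\widetilde C_n$.*

With $k$ a power of $\log n$, the entire working memory is thus polylogarithmic. The size of the archive is then optimal up to logarithmic factors, since there are $\exp(c'/\varepsilon)$ copulas at mutual distance at least $\varepsilon$. To see this, let $H$ in (C.1) be a sum of disjoint bumps of width of order $\varepsilon$ with arbitrary signs.

**Theorem 2.** *There are $c,\gamma>0$, depending only on $d$, such that, for all large $n$ and $(\log n)^3\le k\le n^\gamma$, the second estimator is a $k$-marker estimator and satisfies, for every copula obeying $(\mathcal D)$,*

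$$\mathbf P\left\{\|\widetilde C_n-\widehat C_n\|>cK\,\frac{(\log n)^{3/2}}{\sqrt{nk}}\right\}\le n^{-2}.$$

The estimator does not depend on $K$. Nor is it necessary to know the sample size.

**Proposition 1.** *Let $k_n\ge(\log n)^3$ be nondecreasing with $k_{n^2}=O(k_n)$. The error bounds of Theorems 1 and 2, with $k=k_n$ and a larger $c$, are attained at all large $n$ by recursions that are not told $n$ and hold at most $k_n$ markers per coordinate at time $n$.*

It follows that $n^{1/2}\|\widetilde C_n-\widehat C_n\|\to0$ almost surely for the first estimator if $k_n/(\log n)^{3d}\to\infty$, and for the second if $(\mathcal D)$ holds and $k_n/(\log n)^3\to\infty$. In either case, under $(\mathcal S)$,

$$n^{1/2}(\widetilde C_n-C)\rightsquigarrow\mathbb G_C\quad\text{in }\ell^\infty([0,1]^d).\tag{3.1}$$

In particular, the excess covariance $\kappa(2-\kappa)^{-1}\sigma^{(3)}$ of Camirand Lemyre and Decrouez (2021) disappears, and nothing beyond continuity is asked of the marginals.

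The rate in Theorem 2 cannot be improved, even with an unlimited archive and for very smooth copulas.

**Theorem 3.** *Fix an integer $s\ge1$. There are $c,\gamma>0$ such that the following holds for all large $n$, all $1\le k\le n^\gamma$ and every $k$-marker estimator $C_n^*$. There is a copula $C$ with density at most $3/2$, whose partial derivatives of order at most $s$ are within $n^{-1/5}$ of those of the independence copula, for which*

$$\mathbf P\left\{\min\big(\|C_n^*-\widehat C_n\|,\ \|C_n^*-C\|\big)\ge c\,\frac{(\log n)^{3/2}}{\sqrt{nk}}\right\}\ge\frac34 .$$

Hence, if $k=o((\log n)^3)$, even uniform root-$n$ consistency is impossible. The obstruction also occurs at a fixed copula, which gives an exact characterization.

**Theorem 4.** *Fix integers $s\ge d\ge2$ and a sequence $k_n\ge1$. There exist $k_n$-marker estimators satisfying (3.1) for every copula that is $s$ times continuously differentiable on $[0,1]^d$ if and only if $k_n/(\log n)^3\to\infty$.*

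## 4. Discussion

Recursive estimation of a copula need not sacrifice rank invariance, the variance of the empirical copula, or convergence as a process. For smooth copulas, the number of observations that must be held has a threshold whose order depends neither on the dimension nor on the degree of smoothness. For uniform equivalence to $\widehat C_n$ over all copulas, Theorems 1 and 3 place the threshold between $(\log n)^3$ and $(\log n)^{3d}$, and we do not know its exact order. The lower bounds concern comparison-based recursions. Some restriction of this kind is unavoidable, since a procedure that can read digits could copy the data into its archive. Finally, the results are asymptotic: the constants have not been optimized and no numerical study has been carried out.

## Appendix A. Proof of Theorem 1

In Appendices A and B, $n$ is large and the constants in $\lesssim$ and $O(\cdot)$ depend only on $d$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $n^ce^{-L}$, where $c$ does not depend on $A$. We intersect polynomially many such events, so a large $A$ makes the total failure probability at most $n^{-2}$. By Bernstein's inequality, a sum of independent variables in $[0,b]$ with variance at most $v$ is w.h.p. within $O(\sqrt{vL}+bL)$ of its mean.

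*Step I: reduction to the increments.* Put $N=2^er_eL$. A gap between successive stage-$e$ anchors, counted from one end of $[0,1]$, has the $\mathrm{Beta}(L,N-L+1)$ law. By the Chernoff bounds for the binomial law, w.h.p.

$$\text{each such gap lies between }2^{-e}/(8r_e)\text{ and }8\cdot2^{-e}/r_e.\tag{A.1}$$

In particular, every slab has mass at most $8/r$. Next, any box is bracketed by two boxes with vertices on the grid of mesh $1/n$ whose masses differ by $O(1/n)$. Hence the empirical measure $\mu_N$ of any fixed $N\le n$ observations satisfies, w.h.p. and for all boxes $B$,

$$|\mu_N(B)-\mu(B)|\lesssim\sqrt{\mu(B)L/N}+L/N.\tag{A.2}$$

Put $\eta=\sqrt{L/(nr)}$. At most $2n^{1/2}$ observations are omitted from $\bar F$, so (A.2) gives $\|\bar F-F_n\|\lesssim L^{1/2}n^{-3/4}\le\eta$.

With the notation of (2.1), we have $0\le a_j\le\bar F_j(\xi_j^+)-\bar F_j(\xi_j)\le\xi_j^+-\xi_j+O(\eta)$. Thus $x_j-\xi_j=a_j+O(\eta)$, and (A.2) gives $F_{n,j}(x_j)=u_j+O(\eta)$ for the marginals of $F_n$. Consequently $\widehat C_n(\mathbf u)=F_n(\mathbf x)+O(\eta)$. The set $[\mathbf 0,\mathbf x]\setminus[\mathbf 0,\boldsymbol\xi]$ is a disjoint union of $d$ boxes, each inside a slab. So $F_n(\mathbf x)=\bar F(\boldsymbol\xi)+D_{\boldsymbol\xi}(\mathbf a)+O(\eta)$, and

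$$\|\widetilde C_n-\widehat C_n\|\lesssim\eta+\sup_{\boldsymbol\xi,\mathbf a}|\widehat D_{\boldsymbol\xi}(\mathbf a)-D_{\boldsymbol\xi}(\mathbf a)|.\tag{A.3}$$

*Step II: one sweep.* Consider a sweep with $h\lesssim L$, and let $\nu_j$ be the $j$th marginal of $\nu$. The sequence $\nu_j(0,\zeta_p]$ has the law of $\min\{\mu(R),Z_1+\dots+Z_p\}$, where the $Z_i$ are independent minima of $T$ uniform variables.

From $\mathbf P(TZ_1>z)\le e^{-z}$ we get $\mathbf Ee^{TZ_1/2}\le2$. From $\mathbf P(TZ_1>1/2)\ge1/2$ we get $\mathbf Ee^{-TZ_1}\le e^{-1/5}$. By Markov's inequality, a sum of $i$ of the $Z$'s exceeds $2(i+L)/T$ with probability at most $e^{-L}$. Likewise, a sum of $M-1$ of them is at most $w$ with probability at most $e^{wT-(M-1)/5}\le e^{-L}$. So w.h.p.

$$\nu_j(\zeta_p,\zeta_{p+i}]\le2(i+L)/T\ \text{ for all }p,i,\qquad\nu_j(\zeta_{M-1},1]=0.\tag{A.4}$$

The indices $p\preceq i$ have distinct values of $\ell(p)$. Therefore

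$$\sum_{p\preceq i}\frac{\nu_j(I_p)}{|W_p|}\le\sum_{\ell<h}\frac{2(2^\ell+L)}{2^\ell T^2}\lesssim\frac L{T^2}.\tag{A.5}$$

Let $B$ be a set fixed before the sweep. Define $G_i(B)$ as the sum over $p\preceq i$ of the relative frequency of $R\cap B\cap\{U_j\in I_p\}$ among the second observations of the ticks of $W_p$. Condition on all first observations. The intervals involved are disjoint, so each tick contributes at most $1/T$, and (A.5) bounds the variance. Hence, in either schedule, w.h.p.

$$\max_{i<M}|G_i(B)-\nu(B\cap\{U_j\le\zeta_i\})|\lesssim L/T.\tag{A.6}$$

For $a\in[0,\infty]$, let $i(a)$ be the least $i$ with $G_i(R)\ge a$, or $M-1$ if there is none. By (A.4) and (A.6),

$$\sup_a\big|\nu_j(0,\zeta_{i(a)}]-\min\{a,\mu(R)\}\big|\lesssim L/T.\tag{A.7}$$

*Step III: several coordinates.* For $J\subset\{1,\dots,d\}$ and $\mathbf a\in[0,\infty]^J$, choose $y_l$ with $\nu(U_l\le y_l)=\min\{a_l,\mu(R)\}$, and put

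$$\Phi^J_R(\mathbf a;B)=\nu\big(B\cap\{U_l\le y_l,\ l\in J\}\big).$$

The marginals of $\nu$ have no atoms, so this is well defined, and it is 1-Lipschitz in each $a_l$. Below, $B$ is a union of members of a finite partition delimited by markers stored elsewhere. Counts are kept separately for each member.

**Lemma 1.** *Let $|J|=q\ge1$, $\mu(R)\le w\lesssim1$ and $\log(1/\varepsilon)\lesssim L$. There is a procedure that uses $O(L)$ further markers, a deterministic number $O(L^{3q-1}w/\varepsilon^2)$ of ticks and $O(L^{2q-1}w/\varepsilon)$ windows, and whose output $\widehat\Phi_R^J\ge0$ satisfies, for each $B$, w.h.p.,*

$$\sup_{\mathbf a}|\widehat\Phi_R^J(\mathbf a;B)-\Phi_R^J(\mathbf a;B)|\le\varepsilon.$$

*Proof.* If $\varepsilon\ge w$, return $0$. Otherwise, for $q=1$, run an overlapping sweep with $T$ a large multiple of $L/\varepsilon$ and return $G_{i(a)}(B)$. The claims follow from (A.6), (A.7) and $M\lesssim wT$.

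Let $q\ge2$, pick $j\in J$ and put $J'=J\setminus\{j\}$. Run the rounds of a sweep in coordinate $j$, without windows, with $T=\lceil8L/\varepsilon\rceil$. The boxes

$$N=R\cap\{\zeta_{p-2^\ell}<U_j\le\zeta_p\},\qquad 2^\ell\mid p,$$

form a binary tree, in which $N$ has height $\ell$. By (A.4), $\mu(N)\le w_\ell:=2(2^\ell+L)/T$. Moreover, the leaves have mass at most $\varepsilon/2$ and the root carries all of $\nu$.

After round $p$, pause and treat in turn the nodes $N$ of height $\ell\ge1$ that end at $\zeta_p$. Their endpoints, and those of their left and right children $N_0$ and $N_1$, are still held, because $p-2^\ell$ is zero or $\preceq p-1$ for $0\le\ell\le\ell(p)$. Apply the induction hypothesis to $N$, $J'$ and $w_\ell$, with accuracy $\varepsilon'=\varepsilon/\{2(d+2)h\}$ and with the partition refined by $N_0,N_1$. Since

$$\sum_{\ell=1}^h(M/2^\ell)w_\ell\lesssim ML/T\lesssim wL,$$

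these calls take $O(L^{3q-4}\cdot wL\cdot L^2/\varepsilon^2)$ ticks and $O(L^{2q-3}\cdot wL\cdot L/\varepsilon)$ windows. The rounds take $O(L^2w/\varepsilon^2)$ ticks. Only one call runs at a time, so all the resource bounds hold.

To define the output, write $\mathbf a=(a_j,\mathbf a')$ and observe that

$$\Phi_N^J(\mathbf a;B)=\Phi_{N_0}^J(\mathbf a^0;B)+\Phi_{N_1}^J(\mathbf a^1;B),$$

where $a_j^0=a_j$, $a_j^1=(a_j-\mu(N_0))_+$, and $a_l^i=\Phi_N^{\{l\}}(a_l;N_i)$ for $l\in J'$ and $i=0,1$. These last quantities and $\mu(N_0)$ are values of $\Phi_N^{J'}(\cdot\,;N_i)$ with some arguments infinite. The call at $N$ thus gives estimates $\widehat\mu(N_0)$ and $\widehat{\mathbf a}^i$ that are accurate to $\varepsilon'$ in each component.

The second term on the right is at most $(a_j-\mu(N_0))_+$. The first is within $(\mu(N_0)-a_j)_+$ of $\Phi_N^{J'}(\mathbf a';B\cap N_0)$. Put $\widehat\Phi_N^J=0$ at the leaves and, at the other nodes,

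$$\widehat\Phi_N^J(\mathbf a;B)=\begin{cases}\widehat\Phi_{N_0}^J(\widehat{\mathbf a}^0;B)&\text{if }a_j\le\widehat\mu(N_0),\\[2pt]\widehat\Phi_N^{J'}(\mathbf a';B\cap N_0)+\widehat\Phi_{N_1}^J(\widehat{\mathbf a}^1;B)&\text{otherwise.}\end{cases}$$

By the Lipschitz property, the uniform error at $N$ exceeds the larger of the errors at its children by at most $(d+2)\varepsilon'$. At the root it is therefore at most $\varepsilon/2+h(d+2)\varepsilon'=\varepsilon$. □

*Step IV: conclusion.* Fix $\boldsymbol\xi$ and let $R_j=\{\xi_j<U_j\le\xi_j^+\}$. We have $D_{\boldsymbol\xi}(\mathbf a)=\sum_{S\ne\emptyset}D^S$, where

$$D^S=\mu\big(B_S\cap\{U_l\le x_l,\ l\in S\}\big),\qquad B_S=\{U_l>\xi_l,\ l\in S;\ U_l\le\xi_l,\ l\notin S\}.$$

Put $\varepsilon_0=L/\sqrt{nr}$. First apply Lemma 1 to all slabs in parallel, each in its own coordinate only, with $w=8/r$, the partition into cells, and $\varepsilon$ a large multiple of $\varepsilon_0$. This takes a small fraction of $n$ ticks. It estimates, uniformly within $O(\varepsilon_0)$, all terms $D^{\{j\}}$ and all the quantities

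$$b_{jl}=\mu(R_j\cap\{U_l\le x_l\})=\Phi_{R_j}^{\{j\}}(\infty;\{U_l\le\xi_l\})+\Phi_{R_l}^{\{l\}}(a_l;R_j).$$

For $j\in S$, we have $D^S=\Phi_{R_j}^{\{1,\dots,d\}}(\mathbf b;B_S)$, where $b_l=b_{jl}$ for $l\in S$ and $b_l=\infty$ otherwise. Apply Lemma 1 again to the slabs in parallel, now with all $d$ coordinates, and substitute the estimates of $b_{jl}$. Given a bound $\mu(R_j)\le w$, a further small fraction of $n$ ticks yields

$$|\widehat D^S-D^S|\lesssim\varepsilon_0+L^{(3d-1)/2}\sqrt{w/n}\qquad\text{for all }S\ni j.\tag{A.8}$$

Set $\widehat D_{\boldsymbol\xi}=\sum_S\widehat D^S$. With $w=8/r$ and $r\asymp k/L$, (A.3) and (A.8) give the stated error bound.

There are $O(r)$ slabs with $O(L)$ markers each, so at most $k$ markers are held if $A'$ is large. Each slab has $O(L)$ open windows with $O(r^d)$ counters each. By Lemma 1, the total number of windows is $O(L^{(d-1)/2}\sqrt{nr})$, which gives the bound on the archive. Finally, an observation lies in $d$ slabs. In each of them, it is located by binary search and increments at most one counter. □

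## Appendix B. Proofs of Theorem 2 and Proposition 1

Take $\gamma=2^{-d-3}$. The lower bound on $k$ is used only through $r\gtrsim L^2$. We have $e^*\lesssim\log r$, so there are $O(r)$ anchors, and they are chosen from $O(r^2L^{3d+1})\le n^{1/2}$ observations. Step I of Appendix A applies. It thus suffices to estimate each $D^S$ uniformly within $O(K\varepsilon_0)$.

*Step I: types of slabs.* By (A.1), the gaps of stage $e$ cover two intervals $[0,z]$ and $[1-z',1]$ with $z,z'\asymp2^{-e}$. At stage $0$ they cover $[0,1]$. Say that a slab has *type* $e$ if $e$ is the last stage that covers it. Its mass is then at most $8\cdot2^{-e}/r_e$. If $e<e^*$, we also have $\bar u\asymp2^{-e}$ on the slab.

Slabs of type $e^*$ have mass $O(r^{-1}L^{-3d})$. By (A.8), Step IV of Appendix A already estimates $D^S$ within $O(\varepsilon_0)$ when some $R_j$, $j\in S$, has this type. It does the same when $|S|=1$.

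It remains to treat, say, $S=\{1,\dots,q\}$ with $q\ge2$ and types $e_1,\dots,e_q<e^*$. Give each choice of $S$ and of types its own stretch of $m\asymp n/\prod_j(1+e_j)^2$ ticks. With a small enough constant, all these stretches fit in the available time.

Put $v_j=2^{-e_j}$, $w_j=8v_j/r_{e_j}$ and $e=\max_je_j$. Write $\lesssim_*$ for a bound up to a factor $O((1+e)^{c})$, where $c=c(d)$. Then $w_j\lesssim_*v_j/r$ and $1/m\lesssim_*1/n$. By $(\mathcal D)$, on the product of the $q$ slabs the density of $(U_j)_{j\in S}$ is at most

$$\rho\lesssim K2^{-e}/(v_1\cdots v_q).\tag{B.1}$$

*Step II: shared sweeps.* Start with $j=1$ and $t=m$. Given a stretch of $t$ ticks, sweep coordinate $j$ simultaneously in all its slabs of type $e_j$, with $w=w_j$.

- If $j<q$, use the serial schedule with $T=\lfloor\{t/(w_jL)\}^{1/2}/5\rfloor$. Inside each window, repeat the construction for coordinate $j+1$.
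- If $j=q$, use the overlapping schedule with $T=\lfloor(t/w_j)^{1/2}/5\rfloor$.

These sweeps fit in $t$ ticks because $M\le22w_jT$ and $1+h/2\le L$. Since $w_jL\to0$, we have $T\ge t^{1/2}$, and so $T\ge m^{2^{-d}}$ at every depth. As $w_j\gtrsim r^{-2}L^{-3d}$, the requirement $w_jT\ge L$ holds. At any time, $O(rL)$ markers are held.

In each window of coordinate $q$, count by cell the third observations whose first $q$ coordinates fall in the intervals attached to that window and to the windows enclosing it. Intervals are understood to be intersected with their slabs.

Fix $\boldsymbol\xi$ and $\mathbf a$. In the sweep of $R_1$, select the indices $p\preceq i(a_1)$. Within each of their windows, select the indices $p\preceq i(a_2)$ of the sweep of $R_2$, and so on. A chain of $j$ selected indices determines a box $\Gamma\subset[0,1]^j$, the product of its intervals. Let $|\Gamma|$ be its volume and $t_\Gamma$ the length of its last window. These boxes form a disjoint family $\mathcal G_j$. Let $\mathcal G_0$ have a single element, with $|\Gamma|=1$ and $t_\Gamma=m$.

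We define $\widehat D^S$ as the sum, over $\Gamma\in\mathcal G_q$ with $t_\Gamma\ge\sqrt{nr}$, of the relative frequency of $\Gamma\times\prod_{l>q}[0,\xi_l]$ among the third observations of the last window of $\Gamma$.

*Step III: the error.* Put $\Sigma_j=\sum_{\Gamma\in\mathcal G_j}|\Gamma|/t_\Gamma$. By (A.5), $\Sigma_j\lesssim w_jL^2\Sigma_{j-1}$ for $j<q$, and $\Sigma_q\lesssim w_qL\Sigma_{q-1}$. Use $r\gtrsim L^2$ and (B.1), and let $2^{-e}$ absorb the powers of $1+e$. This gives

$$\Sigma_j\lesssim_*\frac{v_1\cdots v_j}n\quad(j<q),\qquad\rho\,\Sigma_q\lesssim\frac{KL}{nr}.\tag{B.2}$$

There are three sources of error. First, the omitted boxes have total mass at most $\rho\sqrt{nr}\,\Sigma_q\lesssim K\varepsilon_0$.

Second, condition on the anchors and on all first and second observations. Only polynomially many selections arise as $\boldsymbol\xi$ and $\mathbf a$ vary, because each $a_j$ is compared with at most $n$ numbers. For each selection the boxes are disjoint, so a tick contributes at most $(nr)^{-1/2}$ to $\widehat D^S$, and the variance is at most $\rho\Sigma_q$. By Bernstein's inequality, the sampling error is w.h.p. $O(K\varepsilon_0)$ for all selections.

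Third, the union of $\mathcal G_q$ differs from the target box. Put

$$Y_j=\bigcup_{\Gamma\in\mathcal G_j}\Gamma\times\prod_{l=j+1}^q(\xi_l,x_l],$$

so that $Y_0$ is the target. By (A.7), the sweep run in the last window of $\Gamma\in\mathcal G_{j-1}$ misses $x_j$ by $O(L^{3/2}\sqrt{w_j/t_\Gamma})$. By the Cauchy–Schwarz inequality,

$$\sum_{\Gamma\in\mathcal G_{j-1}}|\Gamma|\,t_\Gamma^{-1/2}\le(w_1\cdots w_{j-1}\Sigma_{j-1})^{1/2}.$$

Since $q\ge2$, (B.1) and (B.2) now give

$$\rho\,|Y_{j-1}\triangle Y_j|\lesssim\rho L^{3/2}(w_1\cdots w_j\Sigma_{j-1})^{1/2}\,w_{j+1}\cdots w_q\lesssim_*\frac{K2^{-e}}{v_j^{1/2}}\cdot\frac{L^{3/2}}{r\sqrt n}.$$

This is $O(K\varepsilon_0)$, because $v_j\ge2^{-e}$ and $r\ge L$. Summing over $j$, and recalling that $\varepsilon_0\asymp L^{3/2}/\sqrt{nk}$, proves Theorem 2. □

*Proof of Proposition 1.* Put $N_g=2^{2^g}$. For each large $g$, run a copy of the recursion from time $N_g$ to time $N_g^4$, with $k=\lfloor k_{N_g}/2\rfloor$ and $L=\lceil A\log N_g^4\rceil$. Use it to answer for $N_g^2\le n<N_g^4$. At most two copies run at once.

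Each copy chooses its anchors, counts cells from then on, and estimates the increments afresh on every time block $(2^i,2^{i+1}]$ with $2^i\ge N_g^2/2$. At time $n$ it uses the last completed block, whose length exceeds $n/4$. The assumptions make $k_n$ at most a power of $\log n$, so at most $2n^{1/2}$ observations are omitted from $\bar F$. Also $k\asymp k_n$ and $L\asymp\log n$. The preceding proofs therefore apply unchanged. □

*Examples for $(\mathcal D)$.* The three families are closed under taking marginals. It thus suffices to check that a $q$-variate copula density $f$ in each family satisfies $f(\mathbf u)\prod_j\bar u_j\le K\bar u_l$ for every $l$. Let $z_j$ denote the marginal quantiles, and let constants depend on the parameters.

- For the Gaussian copula with correlation matrix $\Sigma$, the left side is of order $e^{-\mathbf z^\top\Sigma^{-1}\mathbf z/2}/\prod_j(1+|z_j|)$, and $\mathbf z^\top\Sigma^{-1}\mathbf z\ge z_l^2$.
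- For the Student copula with $\theta$ degrees of freedom, it is of order $(1+|\mathbf z|)^{-\theta-q}\prod_j(1+|z_j|)\le(1+|z_l|)^{-\theta}$.
- For the Clayton copula, $\sum_ju_j^{-\theta}-q+1\ge\max_ju_j^{-\theta}$ gives $f(\mathbf u)\prod_ju_j\lesssim\min_ju_j$. Multiplying by $\prod_j(1-u_j)$ gives the claim.

## Appendix C. Proofs of Theorems 3 and 4

Constants may now also depend on $s$.

*Step I: a family of copulas.* For $H$ on $[0,1]$ with $H(0)=H(1)=0$ and $|H'|\le1/2$, consider the copula

$$C_H(\mathbf u)=\{u_1u_2+H(u_1)u_2(1-u_2)\}\prod_{j>2}u_j.\tag{C.1}$$

The law of coordinates $2,\dots,d$ does not depend on $H$. Given these coordinates, the variables $V_t=U_{t,1}$ are independent with densities $1+y_tH'$, where $y_t=1-2U_{t,2}\in[-1,1]$.

Put $\gamma=1/(12s)$, $b=1/\lceil n^\gamma\rceil$, $h=\lfloor\gamma\log_2n\rfloor$ and $\sigma^2=c_0\log n/(nk)$, where $c_0$ is chosen below. Divide $[0,1]$ into *blocks* of length $b$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ supported on $[-1,1]$ with $\varphi(0)=1$. Define the *spike*

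$$g_x(u)=\sigma\sum_{\ell=1}^h\varphi\{(u-x)/\delta_\ell\},\qquad\delta_\ell=b^22^{-\ell}.$$

For $x$ in the middle half of a block, $g_x$ is supported on a subinterval of that block of length $b^2$. Its height is

$$\lambda=\sigma h\asymp(\log n)^{3/2}/\sqrt{nk},$$

and its derivatives of order at most $s$ are $O(\sigma n^{1/4})=o(n^{-1/5})$.

The $L^2(dx)$ norm of $\varphi\{(u-x)/\delta\}-\varphi\{(v-x)/\delta\}$ is $O(\min\{\delta^{1/2},|u-v|\delta^{-1/2}\})$. Summing over the dyadic scales gives

$$\int\{g_x(u)-g_x(v)\}^2dx\lesssim\sigma^2|u-v|.\tag{C.2}$$

*Step II: the information carried by $k$ markers.* Comparisons with a marker are informative about the marker as well as about the new observation, and they link all the observations together. We reveal just enough extra information to break these links.

**Lemma 2.** *For every $k$-marker recursion there is a function $Z$ of the sample and the seed that determines the seed and all comparison outcomes, and whose laws $P_H$ have the following property. Suppose that $|H'|\le1/3$ and that $H$ vanishes on a family of blocks. If $\mathcal X$ is the union of their middle halves, then*

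$$\int_{\mathcal X}\mathrm{KL}(P_H\,\|\,P_{H+g_x})\,dx\lesssim\sigma^2nk.$$

*Proof.* Reveal the seed and coordinates $2,\dots,d$ of all observations, and condition on them. We then reveal information on $V_1,V_2,\dots$ in turn, maintaining the following structure.

- The past $V_t$ are divided into groups of one or two. Each group has an interval contained in a block, and each pair has an order.
- The information revealed so far is exactly that every group lies in its interval and every pair is in its order.
- Call a group *active* if it contains a current marker of the first list. The intervals of active groups are disjoint.

By the second property, distinct groups are conditionally independent under every $H$.

Cut the blocks at the endpoints of the active intervals. In the resulting partition, at most $3k$ intervals are not whole blocks. When $V_t$ arrives, reveal the interval $I$ that contains it, and proceed as follows.

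(i) If $I$ is not active, $V_t$ forms a new group with interval $I$.

(ii) If $I$ belongs to an active singleton, reveal the order of the two points. They become a pair.

(iii) If $I$ belongs to an active pair, bisect $I$ and reveal the half containing each of the three points. Repeat inside the common half as long as they stay together. When they split, reveal the order of the two that share a half. The points now form a singleton and a pair, whose intervals are the last two halves.

In (iii), the final constraints imply all earlier constraints on the three points. The structure is therefore preserved in all cases. The comparisons of $V_t$ with all markers are determined, and hence so is the next list. Let $Z$ be everything revealed.

By the chain rule, the divergence is the sum over $t$ of the $P_H$-expectations of the conditional divergences. Since $P_H$ does not depend on $x$, it suffices to show that, for each fixed past, the conditional divergence of one step has integral $O(\sigma^2k)$ over $\mathcal X$. Only intervals in the block of $x$ contribute, and $H$ vanishes there.

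For such an interval $I=[a,a']$, put

$$\Delta_I=g_x(a')-g_x(a),\qquad f_I(u)=g_x(u)-g_x(a)-\Delta_I\frac{u-a}{|I|}.$$

The divergence from revealing $I$ is at most the corresponding $\chi^2$ divergence, and hence at most $2\sum_I\Delta_I^2/|I|$. Whole blocks have $\Delta_I=0$. By (C.2), the integral of this sum is $O(\sigma^2k)$.

Now consider independent points conditioned to lie in $I$. Under $H$ they are uniform. Under $H+g_x$, such a point has distribution function

$$\frac{u-a}{|I|}+\tau f_I(u),\qquad\tau=\frac{y_t}{|I|+y_t\Delta_I},\quad|\tau|\le\frac2{|I|}.$$

It falls in the left half with probability $1/2+\tau f_I(m_I)$, where $m_I$ is the midpoint. Two such points, with coefficients $\tau$ and $\tau'$, are in increasing order with probability

$$\frac12+\frac{\tau-\tau'}{|I|}\int_If_I(u)\,du.$$

This follows by integration by parts, as $f_I$ vanishes at both endpoints. The conditional densities are at least $1/(3|I|)$, so both probabilities lie in $[1/18,17/18]$. Revealing a half or an order therefore contributes $O(\psi_I)$, where, by (C.2),

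$$\psi_I=\frac1{|I|^2}\Big\{f_I(m_I)^2+\frac1{|I|}\int_If_I^2\Big\},\qquad\int_{\mathcal X}\psi_I\,dx\lesssim\frac{\sigma^2}{|I|}.$$

This bounds the contribution of (ii).

In (iii), the order of the old pair is already known. Under $H$ this order has probability $1/2$, and it is a function of the outcome of (iii). By the chain rule, the divergence is thus at most twice that of the same procedure applied to three independent points of $I$. Under $H$, these points all fall in a given dyadic subinterval of depth $i$ with probability $8^{-i}$. An order is revealed in that subinterval with probability at most $8^{1-i}$. There are $2^i$ such subintervals, so the integrated divergence of (iii) is

$$\lesssim\sum_{i\ge0}2^i\,8^{-i}\,\frac{\sigma^2}{2^{-i}|I|}\lesssim\frac{\sigma^2}{|I|}.$$

Finally, $V_t$ falls in $I$ with $P_H$-probability $|I|$. Each of the at most $k$ active intervals therefore contributes $O(\sigma^2)$. □

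*Step III: the spikes cannot all be found.* Let $H_0$ be a fixed smooth function with $H_0(0)=H_0(1)=0$ and $|H_0'|\le1/4$, supported on finitely many intervals of total length at most $1/4$. For large $n$, the number $N$ of blocks that miss its support is at least $1/(2b)$. We consider only these blocks.

Independently for each of them, with probability $1/2$, add to $H_0$ a spike centered uniformly in its middle half. Call the result $H$, and let $\mathcal A$ be the set of blocks left empty.

Restrict all functions to the line $(u,1/2,1,\dots,1)$, on which $C_H-u/2=H(u)/4$. This function has oscillation $0$ on the blocks of $\mathcal A$ and $\lambda/4$ on the others. Given an estimator $C_n^*$, let $\widehat{\mathcal A}$ be the set of blocks on which $C_n^*-u/2$ has oscillation less than $\lambda/8$, over rational $u$. If $\widehat{\mathcal A}\ne\mathcal A$, then

$$C_n^*-C_H\text{ has oscillation at least }\lambda/8\text{ on some block.}\tag{C.3}$$

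A block is as likely to be empty as to carry a spike. With $\mathbf E$ denoting expectation over $H$, and $\mathrm{av}_x$ the average over the middle half of the block $\beta$, it follows that

$$\mathbf E\sum_{\beta\in\mathcal A}\mathrm{av}_x\,P_{H+g_x}(\widehat{\mathcal A}=\mathcal A)=\mathbf E\sum_{\beta\notin\mathcal A}P_H(\widehat{\mathcal A}=\mathcal A\cup\{\beta\})\le1.\tag{C.4}$$

Suppose that $|\mathcal A|\ge N/4$ and $P_H(\widehat{\mathcal A}=\mathcal A)\ge1/8$. The middle halves of the blocks of $\mathcal A$ have total length at least $1/16$. By Lemma 2, the average divergence over them is at most $c_1c_0\log n$, where $c_1$ does not depend on $c_0$.

For any event $E$, data processing gives $\mathrm{KL}(P\|Q)\ge P(E)\log\{1/Q(E)\}-\log2$. By this and Jensen's inequality, the sum on the left of (C.4) is at least $(N/4)2^{-8}n^{-8c_1c_0}$. With $c_0=\gamma/(16c_1)$, this is of order $n^{\gamma/2}$.

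By (C.4), the supposition therefore has probability $O(n^{-\gamma/2})$. Since $|\mathcal A|\ge N/4$ with probability tending to one, some realization $H$ has $P_H(\widehat{\mathcal A}=\mathcal A)<1/8$. For this $H$, (C.3) holds with probability at least $7/8$.

*Step IV: proof of Theorem 3.* Take $H_0=0$ and $C=C_H$. The conditions on the density and the derivatives hold by Step I, and (C.3) implies $\|C_n^*-C\|\ge\lambda/16$.

It remains to compare $\widehat C_n$ with $C$ on the blocks. Work on the event (A.2) and put $\eta'=\sqrt{bL/n}$. We have $Q_{n,1}(u)=u+O(\sqrt{L/n})$ uniformly, with $Q_{n,1}(0)=0$. Also $v:=Q_{n,2}(1/2)=1/2+O(\sqrt{L/n})$.

For $u<u'$ in one block, the interval $I=(Q_{n,1}(u),Q_{n,1}(u')]$ has length $O(b)$. By (A.2), its length is therefore $u'-u+O(\eta')$. By (A.2) again, the increment of $\widehat C_n$ from $u$ to $u'$ along the line equals

$$|I|v+v(1-v)\{H(Q_{n,1}(u'))-H(Q_{n,1}(u))\}+O(\eta').$$

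As $|H'|\le n^{-1/5}\le b^{1/2}$, this differs from the increment of $C$ by $O(\eta')$. For $k\le n^\gamma$ we have $\eta'=o(\lambda)$. Hence (C.3) also implies $\|C_n^*-\widehat C_n\|\ge\lambda/17$ on the event (A.2), whose probability tends to one. □

*Step V: proof of Theorem 4.* A copula that is $s\ge d$ times continuously differentiable on $[0,1]^d$ satisfies $(\mathcal S)$ and $(\mathcal D)$. Sufficiency follows from Theorem 2, leaving markers unused if $k_n$ exceeds the range allowed there.

Conversely, suppose that $k_n=O((\log n)^3)$ along a subsequence, and let $C_n^*$ be any $k_n$-marker estimators. Along this subsequence, $n^{1/2}\lambda$ is bounded away from zero. Start from $H^{(0)}=0$, and obtain $H^{(i)}$ by applying Step III with $H_0=H^{(i-1)}$ at a sample size $n_i$ in the subsequence.

The spikes added at stage $i$ have total support length at most $n_i^{-\gamma}$, and their derivatives of order at most $s$ are bounded by $n_i^{-1/5}$. Choose the $n_i$ to grow so fast that the requirements on $H_0$ always hold and $\sum_{l>i}n_l^{-1/5}\le n_i^{-2}$. Then $H^{(i)}$ converges to an $s$ times continuously differentiable function $H$.

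We have $\|C_H-C_{H^{(i)}}\|\le n_i^{-2}$, and the laws of $n_i$ observations under these two copulas are within $1/n_i$ in total variation. By (C.3), under the fixed copula $C_H$ and with probability at least $3/4$, the process $n_i^{1/2}(C_{n_i}^*-C_H)$ oscillates by at least a fixed positive amount over a segment whose length tends to zero. It is not asymptotically equicontinuous, so it cannot converge weakly to a process with continuous paths. Thus (3.1) fails at $C_H$. □

## References

Camirand Lemyre, F., Decrouez, G., 2021. Nonparametric recursive estimation of the copula. Statist. Probab. Lett. 168, 108929.

Chazelle, B., 1988. A functional approach to data structures and its use in multidimensional searching. SIAM J. Comput. 17, 427–462.

Cormode, G., Veselý, P., 2020. A tight lower bound for comparison-based quantile summaries. In: Proc. PODS, pp. 81–93.

Dai, Y., Lin, T., Slivkins, A., 2026. The power of two choices in dynamic pricing: as good as full feedback, instance-wise. arXiv:2611.10345.

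Deheuvels, P., 1979. La fonction de dépendance empirique et ses propriétés. Un test non paramétrique d'indépendance. Acad. Roy. Belg. Bull. Cl. Sci. (5) 65, 274–292.

Fenwick, P.M., 1994. A new data structure for cumulative frequency tables. Softw. Pract. Exp. 24, 327–336.

Gregory, A., 2019. A streaming algorithm for bivariate empirical copulas. Comput. Statist. Data Anal. 135, 56–69.

Grossi, R., Gupta, A., Vitter, J.S., 2003. High-order entropy-compressed text indexes. In: Proc. SODA, pp. 841–850.

Guha, S., McGregor, A., 2009. Stream order and order statistics: quantile estimation in random-order streams. SIAM J. Comput. 38, 2044–2059.

Lebeda, C.J., Tětek, J., 2024. Testing identity of distributions under Kolmogorov distance in polylogarithmic space. arXiv:2410.22123.

McGregor, A., Valiant, P., 2012. The shifting sands algorithm. In: Proc. SODA, pp. 453–458.

Munro, J.I., Paterson, M.S., 1980. Selection and sorting with limited storage. Theoret. Comput. Sci. 12, 315–323.

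Segers, J., 2012. Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. Bernoulli 18, 764–782.

Suri, S., Tóth, C.D., Zhou, Y., 2006. Range counting over multidimensional data streams. Discrete Comput. Geom. 36, 633–655.
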